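# MR.AsyncFL Revisited: A Short Convergence Proof via the Variance of the Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

MR.AsyncFL is an asynchronous federated learning (AFL) method whose global model is a weighted mean of cached client models. Its main theorem bounds the smallest expected squared gradient norm and gives an $\mathcal O(T^{-1/4})$ rate. The original proof computes moments of the client weights and traces each cached model through two successive delays. In this paper, we replace both steps with one fact: a weighted mean minimizes the weighted sum of squared distances. The result is a short, self-contained proof of the theorem with its stated constants and full parameter range. The proof needs no bound on the age of the cached models, and it also gives an $\mathcal O(T^{-1/2})$ rate for a larger step size.

## 1 Introduction

Federated learning trains a shared model on data that stay with the clients. In AFL, the server processes each upload on arrival, so slow clients do not hold up fast ones. The cost is that an upload may have been computed from an outdated model.

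MR.AsyncFL (Anonymous, n.d.) keeps the latest model of every client. When a new one arrives, the server substitutes it for the old one before mixing it into the global model. The substitution adds a term to the update, namely a random weight times the difference between the new and old models. This term is the main difficulty in the analysis, since its two factors are correlated and both depend on the history of training.

We control the product directly. Removing a model from the cache subtracts its weighted squared distance from the variance of the cache. That variance starts at zero and stays nonnegative, so the removals are paid for by the insertions. Our contributions are the following:

- We bound the replacement term by a single telescoping inequality, without computing moments of the weights or following a cached model back in time.
- We deduce Theorem 1 of Anonymous (n.d.) with its stated constants. The only other tools are the descent inequality for smooth functions and the triangle and Cauchy–Schwarz inequalities.
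- We obtain an $\mathcal O(T^{-1/2})$ rate from the same estimate by changing only the step size.

## 2 Related Work

### 2.1 Convergence via Delay Windows

Ghadimi & Lan (2013) analyzed nonconvex stochastic gradient descent by summing the descent inequality. Lian et al. (2015) treated bounded delays by writing the gap between the stale and current iterates as a sum of recent increments. We use both devices. FedAsync (Xie et al., 2019) mixes stale models into the global model, but has no replacement term. The closest work is Anonymous (n.d.), which is the source of the algorithm, the assumptions and the theorem, and contains the only earlier proof we know of. It applies delay windows to the replaced model as well, which requires that model to be recent.

### 2.2 Convergence via Dispersion Potentials

Reddi et al. (2016) analyzed nonconvex SAGA with a Lyapunov function containing the mean squared distance from the iterate to the stored points. QuAFL (Zakerinia et al., 2024) and FAVANO (Leconte et al., 2023) track the squared distances of the client and server models from their mean. AREA (Iakovidou & Kim, 2024) replaces old client contributions under unbounded delays, with uniform weights and convex objectives. The idea of a variance potential thus comes from earlier work. Our step is to weight it by the algorithm's own random coefficients, so that the quantity to be bounded appears in the recursion with a negative sign.

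## 3 The MR.AsyncFL Iteration

### 3.1 Problem Setup

There are $N$ clients with differentiable losses $F_j:\mathbb R^d\to\mathbb R$ and data shares $r_j\ge0$ summing to one. The objective is

$$F(w)=\sum_{j=1}^N r_jF_j(w). \tag{1}$$

Fix a step size $\eta>0$, a discount factor $\gamma\in(0,1)$ and an initial model $w_0$. We write $\alpha:=1-\gamma$ and set $w_t:=w_0$ for $t<0$.

### 3.2 Communication Protocol

In round $t\ge1$, a client $i_t$ with staleness $\delta_t$ and stochastic gradient $g_t$ uploads

$$y_t=w_{t-\delta_t-1}-\eta g_t. \tag{2}$$

The server holds a cached model $z_t^j$ for each client, starting from $z_0^j=w_0$. It sets $z_t^{i_t}=y_t$ and leaves the other entries unchanged.

### 3.3 Client Weights and Global Update

Starting from $c_0^j=1/N$, the weights and the global model are

$$c_t^j=\gamma c_{t-1}^j+\alpha\mathbf 1\{j=i_t\},\qquad w_t=\sum_j c_t^jz_t^j. \tag{3}$$

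The weights are nonnegative and sum to one. Subtracting consecutive global models gives

$$\Delta_t:=w_t-w_{t-1}=\alpha v_t+b_te_t, \tag{4}$$

where

$$v_t:=y_t-w_{t-1},\qquad b_t:=\gamma c_{t-1}^{i_t}\in[0,\gamma],\qquad e_t:=y_t-z_{t-1}^{i_t}.$$

Here $\alpha v_t$ is the FedAsync step and $b_te_t$ is the replacement term.

## 4 Convergence Analysis

We state the assumptions and results here and give complete proofs in Appendices A–D. The process is adapted to a filtration $(\mathcal F_t)$, and $\mathbb E_{t-1}$ denotes expectation given $\mathcal F_{t-1}$.

**Assumption 1 (Objective).** *$F\ge F_*$, and $\nabla F$ is $L$-Lipschitz.*

**Assumption 2 (Gradient Noise).** *$g_t=\nabla F_{i_t}(w_{t-\delta_t-1})+\xi_t$ with $\mathbb E_{t-1}\xi_t=0$.*

**Assumption 3 (Staleness).** *$0\le\delta_t\le\tau$ for an integer $\tau\ge1$.*

**Assumption 4 (Participation).** *$\mathbb P(i_t=j\mid\mathcal F_{t-1})=r_j\le r$ for all $j,t$, where $r\in[1/N,1)$.*

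**Assumption 5 (Gradient Bound).** *$\|g_t\|\le G$.*

**Assumption 6 (Parameter Range).** *$\rho:=4\tau^2(\alpha^2+\gamma^2r)<1$.*

We adopt two conventions that are implicit in the original analysis. Participation probabilities are conditional on the past, as in its Eq. (23). The delay $\delta_t$ is treated as known given $\mathcal F_{t-1}$, as in its Eqs. (63) and (73). Hence $\mathbb E_{t-1}g_t=\nabla F(w_{t-\delta_t-1})$, and

$$\|\mathbb E_{t-1}g_t-\nabla F(w_{t-1})\|\le LD_t,\qquad\text{where } D_t:=\sum_{k=1}^{\tau}\|\Delta_{t-k}\|\ge\|w_{t-\delta_t-1}-w_{t-1}\|. \tag{5}$$

We use the second convention only through (5). That inequality also holds if $\delta_t$ and $i_t$ are conditionally independent given $\mathcal F_{t-1}$. If every $F_j$ is $L$-smooth, it holds however the delay depends on the client, because the vector on the left equals $\mathbb E_{t-1}[\nabla F_{i_t}(w_{t-\delta_t-1})-\nabla F_{i_t}(w_{t-1})]$. Our results cover these settings too.

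Put $p:=\gamma r$. For nonnegative $\mathcal F_{t-1}$-measurable $\phi_1,\dots,\phi_N$, Assumption 4 gives

$$\mathbb E_{t-1}[b_t\phi_{i_t}]=\gamma\sum_j r_jc_{t-1}^j\phi_j\le p\sum_jc_{t-1}^j\phi_j,\qquad\text{and in particular}\quad \mathbb E_{t-1}b_t\le p. \tag{6}$$

All our estimates are averaged over time and randomness. For a sequence $(X_t)$, write

$$\mathbb A[X_t]:=\frac1T\sum_{t=1}^T\mathbb E X_t,\qquad \|X_t\|_T:=\mathbb A\big[\|X_t\|^2\big]^{1/2}.$$

The latter is an $L^2$ norm. The averages below are finite because, by induction, every model at time $t$ lies within $t\eta G$ of $w_0$.

Smoothness gives the descent inequality $F(w+\Delta)\le F(w)+\langle\nabla F(w),\Delta\rangle+\frac L2\|\Delta\|^2$. Averaging it along the iterates yields

$$0\le\frac{F(w_0)-F_*}{T}+\underbrace{\mathbb A\big[\langle\nabla F(w_{t-1}),\Delta_t\rangle\big]}_{\text{Term A}}+\underbrace{\frac L2\|\Delta_t\|_T^2}_{\text{Term B}}. \tag{7}$$

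We measure both terms against

$$R_t:=\eta G+D_t,\qquad R:=\|R_t\|_T.$$

Note that $R_t$ is $\mathcal F_{t-1}$-measurable and that $\|v_t\|\le R_t$. The first lemma is the key step.

**Lemma 1 (Bound for the Replacement Term).** *Under Assumptions 3–5, for every bounded sequence of nonnegative $\mathcal F_{t-1}$-measurable variables $X_t$,*

$$\mathbb A\big[b_t\|e_t\|^2\big]\le4pR^2,\qquad \mathbb A\big[X_tb_t\|e_t\|\big]\le2pR\,\|X_t\|_T. \tag{8}$$

Squaring (4) then bounds the increments. Set $\lambda:=\sqrt{\alpha^2+4p}$ and $q:=\tau\lambda$.

**Lemma 2 (Bound for the Increments).** *Under Assumptions 3–5, if $q<1$, then*

$$\|\Delta_t\|_T\le\lambda R,\qquad\|D_t\|_T\le qR,\qquad R\le\frac{\eta G}{1-q}. \tag{9}$$

Substituting the two lemmas into (7) bounds the average gradient.

**Proposition 1 (Bound for the Average Gradient).** *Under Assumptions 1–5, if $q<1$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{2(F(w_0)-F_*)}{\alpha\eta T}+\frac{G^2}{(1-q)^2}\left[\Big(q+q\eta L+\frac{2p}{\alpha}\Big)^2+\frac{L\eta\lambda^2}{\alpha}\right]. \tag{10}$$

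A comparison of constants now gives the main theorem.

**Theorem 1 (Convergence; Theorem 1 of Anonymous, n.d.).** *Under Assumptions 1–6, let*

$$C_\Delta:=\frac{4G^2\big((1-\gamma)^2+2\gamma r\big)}{1-\rho},\qquad C_w:=\tau^2C_\Delta.$$

*Then, for all $\eta>0$ and $T\ge1$,*

$$\min_{1\le t\le T}\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac4{1-\gamma}\left(\frac{F(w_0)-F_*}{\eta T}+C_w\Big[\frac{1-\gamma+2\gamma r}{2}+\eta^2L^2\Big]+\gamma rG^2+LC_\Delta\eta\right). \tag{11}$$

*For $\eta=T^{-1/2}$, $r=2/N$, $\gamma=1-T^{-1/4}$ and $T=N^2$, with $\tau$, $L$, $G$ and $F(w_0)-F_*$ fixed, the bound is $\mathcal O(T^{-1/4})$.*

**Comparison to the original proof.** The original argument solves recursions for the mean and variance of each weight, introduces a second delay window for the cached model, and estimates Term A in three parts. Here Lemma 1 replaces the first two steps and reduces the third to one chain of inequalities.

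Our route also avoids two delicate points. First, Eqs. (49) and (73) of the original separate a random weight from a factor with which it can be correlated, whereas (8) bounds such products directly. Second, the original takes the replaced model to be at most $\tau$ rounds old. Resetting a slow client refreshes its starting point but not its entry in the server's cache, so that entry can be much older. Lemma 1 does not involve its age.

Finally, keep $r$, $\gamma$ and $T$ as in Theorem 1 but take $\eta=T^{-1/4}$. Then $\lambda$, $q$ and $p/\alpha$ are $\mathcal O(T^{-1/4})$ and $\alpha\eta T=T^{1/2}$, so (10) is $\mathcal O(T^{-1/2})$. This does not follow from (11), whose term $4\gamma rG^2/(1-\gamma)$ has order $T^{-1/4}$ for every step size.

## 5 Conclusion

The global model of MR.AsyncFL is the weighted mean of its cache, and the corresponding variance controls the cost of replacing a model. With this observation, the convergence theorem follows from a standard descent argument. The same argument allows cached models of any age and gives a faster rate for a larger step size.

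## References

Anonymous. MR.AsyncFL: Staleness-aware aggregation for asynchronous federated learning via model replacement. Manuscript under double-blind review, n.d.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

C. Iakovidou and K. Kim. Asynchronous federated stochastic optimization for heterogeneous objectives under arbitrary delays. *arXiv:2405.10123*, 2024.

L. Leconte, V. M. Nguyen, and E. Moulines. FAVANO: Federated averaging with asynchronous nodes. *arXiv:2305.16099*, 2023.

X. Lian, Y. Huang, Y. Li, and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. In *Advances in Neural Information Processing Systems*, 2015.

S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for nonconvex optimization. *arXiv:1603.06159*, 2016.

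C. Xie, S. Koyejo, and I. Gupta. Asynchronous federated optimization. *arXiv:1903.03934*, 2019.

H. Zakerinia, S. Talaei, G. Nadiradze, and D. Alistarh. Communication-efficient federated learning with data and client heterogeneity. In *AISTATS*, 2024. arXiv:2206.10032.

## A Proof of Lemma 1

*Proof.* Let $V_t:=\sum_jc_t^j\|z_t^j-w_t\|^2$ be the variance of the cache, and let $h_t:=z_{t-1}^{i_t}-w_{t-1}$. The mean $w_t$ minimizes $w\mapsto\sum_jc_t^j\|z_t^j-w\|^2$, so by (3),

$$V_t\le\sum_jc_t^j\|z_t^j-w_{t-1}\|^2=(1-\alpha)V_{t-1}-b_t\|h_t\|^2+(\alpha+b_t)\|v_t\|^2. \tag{12}$$

By (6), we have $\mathbb A[b_t\|v_t\|^2]\le\mathbb A[b_tR_t^2]\le pR^2$ and $H:=\mathbb A[b_t\|h_t\|^2]\le p\,\mathbb A[V_{t-1}]$. Averaging (12) and using $V_T\ge0=V_0$ therefore gives

$$\Big(\frac\alpha p+1\Big)H\le\alpha\,\mathbb A[V_{t-1}]+H\le(\alpha+p)R^2.$$

Thus $H\le pR^2$. Since $e_t=v_t-h_t$, we have $\|e_t\|^2\le2\|v_t\|^2+2\|h_t\|^2$, and the first claim follows. For the second, Cauchy–Schwarz and (6) give

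$$\mathbb A\big[X_tb_t\|e_t\|\big]\le\mathbb A\big[b_tX_t^2\big]^{1/2}\,\mathbb A\big[b_t\|e_t\|^2\big]^{1/2}\le\sqrt p\,\|X_t\|_T\cdot2\sqrt p\,R.\qquad\square$$

## B Proof of Lemma 2

*Proof.* By (4), $\|\Delta_t\|\le\alpha R_t+b_t\|e_t\|$. Square this, use $b_t^2\le\gamma b_t$, and apply Lemma 1 with $X_t=R_t$:

$$\|\Delta_t\|_T^2\le(\alpha^2+4\alpha p+4\gamma p)R^2=\lambda^2R^2.$$

Since $\Delta_t=0$ for $t\le0$, the triangle inequality gives $\|D_t\|_T\le\tau\|\Delta_t\|_T\le qR$. Hence $R\le\eta G+qR$, which is the last claim. $\square$

## C Proof of Proposition 1

*Proof.* Write $u_t:=\nabla F(w_{t-1})$, $U:=\|u_t\|_T$ and $B:=G(q+q\eta L+2p/\alpha)/(1-q)$. By (2) and (5),

$$\|\mathbb E_{t-1}v_t+\eta u_t\|\le(1+\eta L)D_t.$$

Insert (4) into Term A. Condition on $\mathcal F_{t-1}$ and use Cauchy–Schwarz for the part $\alpha v_t$, and use Lemma 1 with $X_t=\|u_t\|$ for the part $b_te_t$. Together with Lemma 2, this gives

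$$\begin{aligned}\text{Term A}&\le-\alpha\eta U^2+\alpha(1+\eta L)\|D_t\|_T\,U+2pRU\\&\le\alpha\eta\,(BU-U^2)\le\frac{\alpha\eta}2(B^2-U^2).\end{aligned}$$

Lemma 2 also gives $\text{Term B}\le L\lambda^2\eta^2G^2/\big(2(1-q)^2\big)$. Substituting both bounds into (7) and dividing by $\alpha\eta/2$ proves (10). $\square$

## D Proof of Theorem 1

*Proof.* Let $K$ be the right-hand side of (11). Since $D_1=0$, (5) gives $\|\nabla F(w_0)\|=\|\mathbb E_0g_1\|\le G$. This proves (11) when $K\ge G^2$, so assume $K<G^2$. We show that (10) applies and that its right-hand side is at most $K$.

Put $s:=4p/\alpha$. One of the nonnegative summands of $K$ is $sG^2$, so $s<1$. Then $\rho-q^2=\tau^2\alpha^2(3-s)>0$. Hence $q<1$ and $C_\Delta\ge2\lambda^2G^2/(1-q^2)$. Assumption 6 also gives $\alpha<1/2$. Substituting these bounds into $K$, we obtain

$$K\ge\frac{4(F(w_0)-F_*)}{\alpha\eta T}+G^2\Big[S+\frac{8L\eta\lambda^2}{\alpha}\Big],\qquad S:=\frac{4q^2}{1-q^2}+\frac{16(q\eta L)^2}{1-q^2}+s. \tag{13}$$

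In particular $4q^2+s\le S<1$, so $q<1/2$ and $(1-q)^{-2}<4$. The first and last terms of (13) therefore dominate those of (10). For the middle term, Cauchy–Schwarz and $s<1-4q^2$ give

$$\Big(q+q\eta L+\frac s2\Big)^2\le S\Big(\frac{1-q^2}4+\frac{1-q^2}{16}+\frac s4\Big)\le S\,\frac{9-21q^2}{16}\le S(1-q)^2.$$

The last step holds because $16(1-q)^2-(9-21q^2)=\frac17\big[(7-16q)^2+3q^2\big]\ge0$. A minimum is at most an average, so (11) follows from Proposition 1.

Under the stated scaling, $\alpha=T^{-1/4}$ and $r=2T^{-1/2}$, so $\rho$, $C_\Delta$ and $C_w$ are all $\mathcal O(T^{-1/2})$. With $\eta=T^{-1/2}$, every term inside the large parentheses of (11) is $\mathcal O(T^{-1/2})$. The prefactor is $4T^{1/4}$, which gives the rate $\mathcal O(T^{-1/4})$. $\square$
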